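# SPLIT THE SAMPLE WITH THE SIGNS: A SHORT PROOF OF THE IMPLEMENTATION-AGNOSTIC BIAS-VARIANCE DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How much probability theory does a Rademacher generalization bound need? We show that Hoeffding's lemma suffices for the bias-variance decomposition of Sonoda et al. (2025), the main theorem of their analysis of depth. We read each vector of Rademacher signs as a split into training and hold-out data. One line then bounds the generalization gap, for every sample, by twice the empirical Rademacher complexity plus an average of hold-out errors. The proof uses no ghost sample, no bounded-differences inequality, and no population Rademacher complexity. It gives both original inequalities, with failure probability $\delta^2$ in place of $\delta$ and with the complexity term of the excess risk halved (Theorem 1). We also show that the companion hidden-output decomposition is false as first stated, and we prove a corrected form (Theorem 2).

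## 1 INTRODUCTION

Rademacher complexity is a standard way to measure the statistical cost of depth. Sonoda et al. (2025) use it to bound the error of a deep network by an implementation error, a model error, and a variance term that involves only an abstract state-transition model. Behind this result lies the classical data-dependent deviation bound (Koltchinskii, 2001; Bartlett et al., 2002; Bartlett & Mendelson, 2002). The simplest proof we know of that bound is the textbook one (Mohri et al., 2018; Bandeira et al., 2026), which compares two random quantities through their expectations. McDiarmid's inequality takes the uniform deviation to its mean. A ghost sample and a symmetrization bound that mean by the population Rademacher complexity. McDiarmid's inequality then leads back to the empirical complexity.

We compare the two random quantities directly. In the Rademacher sum, replace every term carrying a plus sign by its mean. Averaged over the signs, the modified sum is exactly half the generalization gap. Its maximizer never sees the points with a plus sign, so undoing the replacement costs only a hold-out error. That error is conditionally a sum of independent bounded variables.

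The shorter route also gives better constants. The original proof substitutes the empirical complexity for the population one without accounting for the difference (Sonoda et al., 2025, Theorem 6). A later revision (Sonoda et al., 2026) enlarges the confidence term of the excess risk from $2b\sqrt{2\log(1/\delta)/n}$ to $6b\sqrt{2\log(4/\delta)/n}$. Theorem 1 shows that the original constants are valid. Section 4 gives counterexamples that mark the limits of the original statements.

## 2 SETTING

We use the general formulation in Appendix B of Sonoda et al. (2025), which contains the one in their main text.

### 2.1 STATE-TRANSITION MODELS (HYPOTHESIS CLASS)

Let $(\mathcal X,d)$ be a metric space, $F$ a set of continuous self-maps of $\mathcal X$, and $H$ a nonempty set of continuous real functions on $\mathcal X$. Write $B_k$ for the set of compositions of at most $k$ members of $F$, the identity included. The depth-$k$ class is $\mathcal H_k:=H\circ B_k$.

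Theorem 1 does not use this structure. There $\mathcal H$ may be any nonempty class of measurable real functions on a measurable space $\mathcal X$.

### 2.2 RISKS AND COMPLEXITY

The sample $S$ consists of independent points $Z_i=(X_i,Y_i)$, $i\in[n]$, with law $P$. The loss $\ell$ is measurable and takes values in $[0,b]$, and $\ell(\cdot,y)$ is $\beta_\ell$-Lipschitz for almost every $y$. Here $b,\beta_\ell>0$. Put
$$L[f]:=\mathbb E\,\ell(f(X),Y),\qquad \hat L[f]:=\frac1n\sum_{i=1}^n\ell(f(X_i),Y_i),\qquad \hat{\mathfrak R}_S(\mathcal H):=\mathbb E_\sigma\sup_{f\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_if(X_i).$$
Throughout, $\mathbb E_\sigma$ is the average over $\sigma\in\{\pm1\}^n$, and $\mathbb E$ is expectation over the data. For a class of functions of $z=(x,y)$, the complexity is defined with $Z_i$ in place of $X_i$. It is always nonnegative.

### 2.3 MINIMIZATION AND EMBEDDING (LEARNING ALGORITHM)

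Let $\hat f$ minimize $\hat L$ over $\mathcal H$, and let $f^\star$ minimize $L$ over $\mathcal H$. The learner returns $\hat h:=\mathrm{embed}(\hat f)$, where $\mathrm{embed}:\mathcal H\to\mathcal H_{\rm imp}$ maps into a class of implemented networks. Given a concept class $\mathcal C$ and a pseudo-metric $d_T$ on $\mathcal H\cup\mathcal H_{\rm imp}$, set
$$L_{\mathcal C}:=\inf_{c\in\mathcal C}L[c],\qquad \varepsilon_{\rm model}:=\inf_{f\in\mathcal H}L[f]-L_{\mathcal C},\qquad \varepsilon_{\rm imp}:=\sup_{f\in\mathcal H}d_T(f,\mathrm{embed}(f)).$$

As in the source, the two minimizers exist, $\mathcal H$ is separable, and $L,\hat L$ are Lipschitz in $d_T$ with constants $\beta_L,\beta_{\hat L}$. When $d_T$ is the uniform distance, one can take $\beta_L=\beta_{\hat L}=\beta_\ell$. Separability is used only to compute $\sup_{\mathcal H}(L-\hat L)$ over a fixed countable subclass.

## 3 MAIN RESULTS

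### 3.1 BIAS-VARIANCE DECOMPOSITION

**Theorem 1** (Bias-Variance Decomposition). *Let $\delta\in(0,1)$ and $t:=b\sqrt{2\log(1/\delta)/n}$. Each of the inequalities*
$$L[\hat h]-L_{\mathcal C}\le\beta_L\varepsilon_{\rm imp}+\varepsilon_{\rm model}+2\beta_\ell\hat{\mathfrak R}_S(\mathcal H)+2t,\tag{1}$$
$$L[\hat h]-\hat L[\hat h]\le(\beta_L+\beta_{\hat L})\varepsilon_{\rm imp}+2\beta_\ell\hat{\mathfrak R}_S(\mathcal H)+t\tag{2}$$
*holds with probability at least $1-\delta^2$. They hold together with probability at least $1-\delta^2-\delta^4$.*

The proof is in Appendix B. Take $\mathcal H=\mathcal H_k$, the uniform distance, and a 1-Lipschitz loss. Weakening $2\hat{\mathfrak R}_S$ to $4\hat{\mathfrak R}_S$ in (1), and $1-\delta^2$ to $1-\delta$, gives the two bounds of Theorem 1 of Sonoda et al. (2025) for every $\delta\in(0,1)$.

Their statement can also be read as placing both bounds on one event of probability $1-\delta$. Theorem 1 gives this for all $\delta\le2/3$, since then $\delta^2+\delta^4\le\delta$. That reading requires some restriction on $\delta$, because it is false for $\delta$ near 1 (Example 1).

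*Remark* 1. The same proof covers an $\eta$-approximate empirical minimizer, with $\eta$ added to the right side of (1). If $L$ has no minimizer, use an $f^\star$ within $\gamma$ of the infimum and let $\gamma\downarrow0$. The probability bounds do not depend on $\gamma$. Thus Theorem 1(i) of Sonoda et al. (2026) follows as well.

### 3.2 HIDDEN-OUTPUT DECOMPOSITION

Fix the sample, and suppose every $h\in H$ is $\Lambda$-Lipschitz, with $\Lambda>0$. Let $d_S(f,g)^2:=\frac1n\sum_id(f(X_i),g(X_i))^2$. Let $N(\varepsilon)$ be the least size of an $\varepsilon$-cover of $(B_k,d_S)$ by its own elements, and put
$$\Delta:=\frac12\sup_{f\in B_k}d_S(f,\mathrm{id}),\qquad \mathsf V:=\int_0^\Delta\sqrt{\log N(\varepsilon)}\,d\varepsilon.$$
Theorem 2 of Sonoda et al. (2025) asserts that
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+\frac{12\Lambda}{\sqrt n}\mathsf V.\tag{3}$$

This is false in general (Example 2). The revision proves a version of it under an added hypothesis of sub-Gaussian increments. Alternatively, following Maurer (2014), one can add a term. Define
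$$Q:=\sup_{f,g\in B_k,\ d_S(f,g)>0}\frac{\hat{\mathfrak R}_S(\{h\circ f-h\circ g:h\in H\})}{d_S(f,g)},$$
with $Q:=0$ if there is no such pair. By Cauchy–Schwarz, $Q\le\Lambda$.

**Theorem 2** (Corrected Hidden-Output Decomposition). *If $\mathsf V<\infty$, then*
$$\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H)+4Q\Delta+\frac{4\sqrt2\,\Lambda}{\sqrt n}\mathsf V.\tag{4}$$
*In particular, (3) holds whenever $Q\le\Lambda/\sqrt n$.*

The proof is in Appendix C. It is a standard chaining argument, and Theorem 1 does not depend on it.

## 4 EXAMPLES

### 4.1 ONE EVENT CANNOT SERVE EVERY CONFIDENCE LEVEL

*Example* 1. Let $n=1$, let $X$ be uniform on $\{1,2\}$, and let $Y=0$. Take $\ell(u,y)=\min\{|u-y|,1\}$, $F=\{\mathrm{id}\}$, the identity embedding, and $\mathcal C=H=\{h_1,h_2\}$, where
$$(h_1(1),h_1(2))=(0,1),\qquad(h_2(1),h_2(2))=(0.4,0.98).$$
Both bias terms vanish, $L[h_1]=0.5$, and $L[h_2]=0.69$.

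- If $X_1=1$, then $\hat h=h_1$ and $\hat{\mathfrak R}_S(H)=0.2$. The gap bound requires $0.5\le0.4+t$.
- If $X_1=2$, then $\hat h=h_2$ and $\hat{\mathfrak R}_S(H)=0.01$. The excess-risk bound, even with $4\hat{\mathfrak R}_S$, requires $0.19\le0.04+2t$.

For $\delta=0.999$ we have $t<0.05$, so the two bounds never hold together.

### 4.2 A HIDDEN LAYER CAN EXPOSE THE OUTPUT LAYER

*Example* 2. Give $\mathcal X=\{0,1\}\times[n]$ the discrete metric, and let $X_i=(0,i)$. Let $F=\{\mathrm{id},\tau\}$ with $\tau(a,i)=(1-a,i)$, so that $B_k=F$ for $k\ge1$. Let $H$ consist of all $\{0,1\}$-valued functions that vanish on $\{0\}\times[n]$. Then
$$\Lambda=1,\qquad\hat{\mathfrak R}_S(H)=0,\qquad\hat{\mathfrak R}_S(\mathcal H_k)=\tfrac12,\qquad\mathsf V=\tfrac12\sqrt{\log2}.$$
So (3) would give $\frac12\le6\sqrt{(\log2)/n}$, which fails for $n\ge100$. No constant in place of 12 works for all $n$.

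### 4.3 LINEAR OUTPUT LAYERS

*Example* 3. Let $\Phi$ be a $\Lambda$-Lipschitz map from $\mathcal X$ to a Hilbert space, and let $H\subset\{\langle w,\Phi(\cdot)\rangle:\|w\|\le1\}$. The numerator in the definition of $Q$ is at most
$$\frac1n\Big(\mathbb E_\sigma\Big\|\sum_i\sigma_i\big[\Phi(f(X_i))-\Phi(g(X_i))\big]\Big\|^2\Big)^{1/2}\le\frac{\Lambda\,d_S(f,g)}{\sqrt n}.$$
Hence (3) holds, as originally stated, for norm-bounded linear output layers.

## 5 CONCLUSION

The bias-variance decomposition follows from an inequality valid for every sample, combined with Hoeffding's lemma and the usual contraction step. The Rademacher signs already provide the independent data for which a ghost sample is normally introduced. The hidden-output decomposition needs an additional term in general, but keeps its original form for norm-bounded linear output layers.

## A LITERATURE OVERVIEW

**Data-dependent bounds.** Empirical Rademacher bounds go back to Koltchinskii (2001), Bartlett et al. (2002), and Bartlett & Mendelson (2002). At confidence $1-\delta$, the textbook argument bounds the one-sided uniform deviation of a $[0,b]$-valued class by $2\hat{\mathfrak R}_S+3b\sqrt{\log(2/\delta)/(2n)}$ (Mohri et al., 2018, Theorem 3.3). Its two uses of McDiarmid's inequality can be merged into one. The ghost sample remains, as does the martingale argument that derives McDiarmid's inequality from Hoeffding's lemma.

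**Splitting and averaging.** The maximum discrepancy of Bartlett et al. (2002) and the permutational complexity of Tolstikhin et al. (2015) compare two parts of one sample. Their risk bounds are proved by symmetrization and bounded differences. Controlling an average of dependent sums by convexity is due to Hoeffding (1963, Section 5), and Blum et al. (1999) apply the idea to cross-validation. Averaging over random splits is also the standard way to decouple a quadratic form (Vershynin, 2018, Section 6.1).

**Contraction and chain rules.** Lemma 2 below is the contraction principle of Ledoux & Talagrand (1991), with the proof of Meir & Zhang (2003). The quantity $Q$ and the three-term shape of (4) come from the Gaussian chain rule of Maurer (2014). Chu & Raginsky (2023) study Bernoulli analogues. Theorem 2 is an entropy-integral variant of Maurer's argument with explicit constants.

**This Study.** Our contribution is the samplewise inequality (6), which we have not seen elsewhere, and the proof of Lemma 1 that it yields. It replaces the symmetrization step and both concentration steps. At confidence $1-\delta$, it bounds the same uniform deviation by $2\hat{\mathfrak R}_S+b\sqrt{\log(1/\delta)/n}$. The contraction step and the comparison of $\hat f$ with $f^\star$ are the usual ones.

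## B PROOF OF THEOREM 1

For a bounded random variable $W$, write $\Psi(W):=\log\mathbb Ee^W$. The functional $\Psi$ is monotone, and it is convex by Hölder's inequality.

Hoeffding's lemma says that $\Psi(\lambda W)\le\lambda^2b^2/8$ if $W$ has mean zero and lies in an interval of length $b$. Indeed, $\lambda\mapsto\Psi(\lambda W)$ and its derivative vanish at 0. Its second derivative is the variance of a law on that interval, so it is at most $b^2/4$.

**Lemma 1** (Splitting by Signs). *Let $G$ be a nonempty countable class of measurable functions with values in $[0,b]$. Write $Pg:=\int g\,dP$ and $P_ng:=\frac1n\sum_ig(Z_i)$, and put*
$$U:=\sup_{g\in G}(Pg-P_ng)-2\hat{\mathfrak R}_S(G).$$
*Then $\Psi(\lambda U)\le\lambda^2b^2/(4n)$ for all $\lambda\ge0$.*

*Proof.* Along finite subclasses increasing to $G$, the variable $U$ converges pointwise and boundedly. So we may assume that $G$ is finite and ordered.

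For $\sigma\in\{\pm1\}^n$, let $I_\sigma:=\{i:\sigma_i=+1\}$ and
$$A_\sigma(g):=\frac1n\Big(\sum_{i\in I_\sigma}Pg-\sum_{i\notin I_\sigma}g(Z_i)\Big).\tag{5}$$
Let $g_\sigma$ be the first maximizer of $A_\sigma$, and define its hold-out error
$$\xi_\sigma:=\frac1n\sum_{i\in I_\sigma}\big(Pg_\sigma-g_\sigma(Z_i)\big).$$
Each index belongs to $I_\sigma$ for exactly half of the sign vectors. Hence, for every sample and every $g\in G$,
$$\frac{Pg-P_ng}{2}=\mathbb E_\sigma A_\sigma(g)\le\mathbb E_\sigma A_\sigma(g_\sigma)=\mathbb E_\sigma\Big[\frac1n\sum_{i=1}^n\sigma_ig_\sigma(Z_i)+\xi_\sigma\Big]\le\hat{\mathfrak R}_S(G)+\mathbb E_\sigma\xi_\sigma.\tag{6}$$
That is, $U\le2\mathbb E_\sigma\xi_\sigma$.

For fixed $\sigma$, the function $g_\sigma$ is determined by $(Z_i)_{i\notin I_\sigma}$. Conditionally on these points, $n\xi_\sigma$ is a sum of $|I_\sigma|$ independent mean-zero variables, each in an interval of length $b$. Monotonicity and convexity of $\Psi$, followed by Hoeffding's lemma, give
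$$\Psi(\lambda U)\le\mathbb E_\sigma\Psi(2\lambda\xi_\sigma)\le\mathbb E_\sigma|I_\sigma|\cdot\frac{(2\lambda/n)^2b^2}{8}=\frac{\lambda^2b^2}{4n}.\qquad\square$$

**Lemma 2** (Contraction). *If $T\subset\mathbb R^n$ is nonempty and $\phi_1,\dots,\phi_n:\mathbb R\to\mathbb R$ are $\beta$-Lipschitz with $\beta>0$, then*
$$\mathbb E_\sigma\sup_{u\in T}\sum_i\sigma_i\phi_i(u_i)\le\beta\,\mathbb E_\sigma\sup_{u\in T}\sum_i\sigma_iu_i.$$

*Proof.* We replace $\phi_i(u_i)$ by $\beta u_i$, one index at a time. Fix the other signs, and let $a(u)$ be the sum of the other terms. The sum of the two suprema for $\sigma_i=\pm1$ is
$$\sup_{u,v\in T}\big[a(u)+a(v)+\phi_i(u_i)-\phi_i(v_i)\big]\le\sup_{u,v\in T}\big[a(u)+a(v)+\beta|u_i-v_i|\big].$$
By symmetry in $u$ and $v$, the absolute value can be dropped. The right side is then the same sum with $\beta u_i$ in place of $\phi_i(u_i)$. $\square$

*Proof of Theorem 1.* Let $G$ consist of the functions $(x,y)\mapsto\ell(f(x),y)$, with $f$ in a countable dense subset of $\mathcal H$. Let $U$ be as in Lemma 1, and let $V:=\hat L[f^\star]-L[f^\star]$. Lemma 2 with $\phi_i=\ell(\cdot,Y_i)$ gives $\hat{\mathfrak R}_S(G)\le\beta_\ell\hat{\mathfrak R}_S(\mathcal H)$ almost surely. By density and by minimality of $\hat f$, respectively,
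$$L[\hat f]-\hat L[\hat f]\le2\beta_\ell\hat{\mathfrak R}_S(\mathcal H)+U,\qquad \hat L[\hat f]\le\hat L[f^\star]=L_{\mathcal C}+\varepsilon_{\rm model}+V.$$
Replacing $\hat f$ by $\hat h$ changes $L$ by at most $\beta_L\varepsilon_{\rm imp}$ and $\hat L$ by at most $\beta_{\hat L}\varepsilon_{\rm imp}$. So the first inequality gives (2) when $U\le t$, and the sum of the two gives (1) when $(U+V)/2\le t$.

Hoeffding's lemma gives $\Psi(\lambda V)\le\lambda^2b^2/(8n)$. By Lemma 1 and convexity, both $W=U$ and $W=(U+V)/2$ satisfy $\Psi(\lambda W)\le\lambda^2b^2/(4n)$. Markov's inequality with $\lambda=2nt/b^2$ yields
$$\Pr\{W>t\}\le e^{\Psi(\lambda W)-\lambda t}\le e^{-nt^2/b^2}=\delta^2.$$
This proves the claim for each of (1) and (2). Likewise, $\lambda=4nt/b^2$ gives $\Pr\{V>t\}\le\delta^4$. Both inequalities hold when $U\le t$ and $V\le t$, which proves the joint claim. $\square$

## C PROOF OF THEOREM 2

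In this appendix only, we use the bounded-differences inequality (McDiarmid, 1989) in the following form. If flipping $\sigma_i$ changes $W(\sigma)$ by at most $c_i$, then for all real $\lambda$,
$$\mathbb E_\sigma e^{\lambda(W-\mathbb E_\sigma W)}\le\exp\Big(\frac{\lambda^2}8\sum_ic_i^2\Big).$$

*Proof.* If $\Delta=0$, every member of $B_k$ agrees with the identity on the sample, and the claim is immediate. Otherwise, $\mathsf V<\infty$ implies that every $N(\varepsilon)$ is finite, and hence $\Delta<\infty$.

Put $\varepsilon_j:=2^{1-j}\Delta$. The set $T_0:=\{\mathrm{id}\}$ is an $\varepsilon_0$-cover of $B_k$. For $j\ge1$, let $T_j\subset B_k$ be an $\varepsilon_j$-cover of size $N(\varepsilon_j)$.

Fix $j\ge1$. For each $f\in T_j$, choose $f'\in T_{j-1}$ with $d_S(f,f')\le\varepsilon_{j-1}$, and set
$$W_f:=\sup_{h\in H}\frac1n\sum_i\sigma_i\big[h(f(X_i))-h(f'(X_i))\big].$$
Then $\mathbb E_\sigma W_f\le Q\varepsilon_{j-1}$. Flipping $\sigma_i$ changes $W_f$ by at most $2\Lambda d(f(X_i),f'(X_i))/n$. Jensen's inequality and bounded differences therefore give, for $\lambda>0$,
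$$\mathbb E_\sigma\max_{f\in T_j}(W_f-\mathbb E_\sigma W_f)\le\frac1\lambda\log\sum_{f\in T_j}\mathbb E_\sigma e^{\lambda(W_f-\mathbb E_\sigma W_f)}\le\frac{\log N(\varepsilon_j)}\lambda+\frac{\lambda\Lambda^2\varepsilon_{j-1}^2}{2n}.$$
Taking the infimum over $\lambda$, we obtain
$$\hat{\mathfrak R}_S(H\circ T_j)\le\hat{\mathfrak R}_S(H\circ T_{j-1})+\mathbb E_\sigma\max_{f\in T_j}W_f\le\hat{\mathfrak R}_S(H\circ T_{j-1})+\varepsilon_{j-1}\Big(Q+\Lambda\sqrt{\frac{2\log N(\varepsilon_j)}n}\Big).\tag{7}$$

We have $\sum_{j\ge1}\varepsilon_{j-1}=4\Delta$. Since $\varepsilon_{j-1}=4(\varepsilon_j-\varepsilon_{j+1})$ and $N$ is nonincreasing,
$$\sum_{j\ge1}\varepsilon_{j-1}\sqrt{\log N(\varepsilon_j)}\le4\mathsf V.$$
Finally, Cauchy–Schwarz gives $\hat{\mathfrak R}_S(\mathcal H_k)\le\hat{\mathfrak R}_S(H\circ T_m)+\Lambda\varepsilon_m$. Applying (7) for $j=1,\dots,m$ and letting $m\to\infty$ proves (4).

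For $\varepsilon<\Delta$, some $f\in B_k$ has $d_S(f,\mathrm{id})>2\varepsilon$, so $N(\varepsilon)\ge2$. Thus $\mathsf V\ge\Delta\sqrt{\log2}$. If $Q\le\Lambda/\sqrt n$, the last two terms of (4) sum to at most
$$\Big(\frac4{\sqrt{\log2}}+4\sqrt2\Big)\frac{\Lambda\mathsf V}{\sqrt n}\le\frac{12\Lambda\mathsf V}{\sqrt n},$$
which proves (3). $\square$
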